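# Constant-Depth ReLU Networks for Almost Uniform Generation of Strings Similar to a Typical String

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** ReLU networks of constant depth and size $\mathcal O(nd)$ are known to generate all strings within edit distance $d$ of a string $e$ of length $n$. They do not control how often each string appears, because one string can arise from many sets of edits. We study almost uniform generation over a fixed alphabet. Suppose that every substring of $e$ beyond a logarithmic length has linear self-edit distance, as almost all strings do. We prove that for all constants $a,\gamma>0$ there is a $c>0$ such that, for every $d\le cn$, a ReLU network of constant depth with $\mathcal O(n^{1+\gamma})$ nodes and non-zero weights generates exactly the strings within edit distance $d$ of $e$. On random input bits, its output is within total variation distance $n^{-a}$ of uniform. For arbitrary $e$ and $d\le n$, we obtain polynomial size and depth $\mathcal O(\log 2d)$.

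**INDEX TERMS** ReLU neural network, edit distance, uniform generation, self-edit distance.

## I. INTRODUCTION

A generative network turns random inputs into data. Its usefulness, for example in augmenting a set of DNA sequences, depends both on which objects it can produce and on the probabilities with which it produces them.

Ghafoor and Akutsu [1] studied the first question for the set $B(e,d)$ of strings within edit distance $d$ of a string $e$ of length $n$. They constructed a ReLU network of constant depth with $\mathcal O(nd)$ nodes over a fixed alphabet, and asked whether $o(nd)$ is possible. They later treated trees [2] and graphs [3]. These networks read a list of edits and apply it, so the probability of a string depends on the number of lists that produce it. When $d$ is proportional to $n$, nearby edits interact all along the string. To obtain a uniform output, a network must correct for all these interactions at once.

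Uniform generation is possible in polynomial time. Arenas et al. [4] gave a sampler for the words of a nondeterministic automaton, which applies to $B(e,d)$. Meel and de Colnet [5] extended approximate counting to context-free languages, and a simpler estimator and sampler appear in [6]. These algorithms work through a growing number of dependent stages. For sampling in constant depth, see Viola [7] and the results on fixed finite Markov chains in [8]. Dang and Ermon [9] sample runs of automata in logarithmic depth. We know of no earlier constant-depth almost uniform sampler for $B(e,d)$ with $d$ proportional to $n$.

We construct such a sampler, of almost linear size, for strings without long approximate tandem repeats. More precisely, we fix the alphabet and prove the following. The notion of a $(\delta,\ell)$-aperiodic string is defined in Section III.

- For every $e$ and $1\le d\le n$, almost uniform generation is possible with polynomial size and depth $\mathcal O(\log 2d)$ (Theorem 1).
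- If $e$ is $(\delta,\mathcal O(\log n))$-aperiodic and $d\le cn$, then constant depth and size $\mathcal O(n^{1+\gamma})$ suffice for error $n^{-a}$ (Theorem 2). This is the main result. The small constant $c$ depends on the other constants. The hypothesis holds with high probability for a random string, and for any string after random substitutions at a fixed rate in $(0,1)$.
- If $e$ is $(\delta,\ell)$-aperiodic with $\ell\ge\ln n$ and $d\le cn$, then polynomial size and depth $\mathcal O(\log 2\ell)$ suffice (Theorem 3).

The size in Theorem 2 counts weights as well as nodes. It is optimal up to the factor $n^\gamma$, and is $o(nd)$ once $d\ge n^{2\gamma}$. Our networks depend on $e$, and they use more inputs than the $5d$ of [1].

The main idea is that independent samples on overlapping windows of logarithmic length can be spliced, almost without changing the distribution, into an alignment that is globally optimal. The network therefore never computes an edit distance.

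Several tools come from earlier work. Self-edit distance and its basic properties are due to Cassis et al. [10], and aperiodicity is related to synchronization strings [11]. Exchanging parts of two independent samples is a classical device in statistical mechanics [12]. Accepting part of a sample and then completing it is probabilistic divide-and-conquer [13]. Theorem 1 adapts the sample sets and second-moment argument of [5].

Section II defines the networks and treats arbitrary strings. Section III develops the splicing method, and Section IV proves Theorems 2 and 3. Section V concludes. The remaining proofs are in the Appendix.

## II. $UE_d$-GENERATIVE RELU

Fix $\Sigma=\{1,\ldots,m\}$ with $m\ge2$. Let $e\in\Sigma^n$ and $1\le d\le n$. All constants may depend on $m$. The *size* of a network is its number of nodes plus its number of non-zero weights. *Error* means total variation distance.

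We define a *$UE_d$-generative ReLU with error $\varepsilon$* to be a layered ReLU network with binary inputs and $n+d$ outputs, read as a string padded with zeros, such that:

1. the set of all outputs is exactly $B(e,d)$;
2. on uniformly random inputs, the output is uniform on $B(e,d)$ up to error $\varepsilon$.

We describe networks as *circuits* of integer-weighted sums and threshold gates. For integers $x,t$, we have, as in [1],
$$[x\ge t]=\mathrm{ReLU}(x-t+1)-\mathrm{ReLU}(x-t).$$
Hence a circuit of depth $D$ and size $S$ gives a network of depth $\mathcal O(D)$ and size $\mathcal O(DS)$.

A table with $T$ entries, whose arguments and values have $b$ bits, has a constant-depth circuit of size $\mathcal O(Tb)$. A distribution on $T$ outcomes can be sampled with error $T2^{-b}$ by comparing a random $b$-bit number with the cumulative probabilities.

An *alignment* of $x$ with $y$ is a sequence of columns from $(\Sigma\cup\{-\})^2\setminus\{(-,-)\}$ whose top and bottom rows, without gaps, are $x$ and $y$. A column with equal entries is a *match*. The *cost* is the number of other columns, and the edit distance $\mathrm{ED}(x,y)$ is the least cost. A *factor* is a sequence of consecutive columns.

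The next two propositions are proved in the Appendix.

*Proposition 1: Fix $\gamma,A>0$. Circuits of constant depth and size $\mathcal O(N^{1+\gamma})$ can (a) remove the gaps from a row of length $N$, and (b) given $F\subseteq\{1,\ldots,N\}$ and $j\le|F|$, choose a uniform $j$-subset of $F$ with error $N^{-A}$.*

*Proposition 2: Fix $\gamma>0$ and let $0<\varepsilon<1$. Suppose that a circuit outputs a two-row array with $N\ge2n$ columns. Adding constant depth and size $\mathcal O(N^{1+\gamma}+\log(1/\varepsilon))$ gives a circuit whose set of outputs is exactly $B(e,d)$. It outputs each $y$ with at least $1-\varepsilon$ times the probability that the array, without its empty columns, is an alignment of $e$ with $y$ of cost at most $d$.*

Fix an order on columns. An alignment is *canonical* if it is lexicographically first among the alignments of least cost with the same rows. Thus $B(e,d)$ is in bijection with the canonical alignments that have top row $e$ and cost at most $d$.

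*Proposition 3: Every factor of a canonical alignment is canonical. Moreover, for $0<z<1/(2m)$, the alignments $\alpha$ with a given top row of length $L$ satisfy*
$$\sum_\alpha z^{\mathrm{cost}(\alpha)}\le(1-2mz)^{-(L+1)}.\tag{1}$$

*Proof:* Of two distinct alignments with the same rows, neither is a prefix of the other. Replacing a non-canonical factor by the canonical one therefore lowers the cost, or preserves it and lowers the lexicographic rank.

An alignment of cost $k$ is determined by the lengths of the runs of matches before its $k$ costly columns, and by one of at most $2m$ choices for each costly column. There are thus at most $\binom{L+k}{k}(2m)^k$ of them. Summing over $k$ gives Eq. (1). □

*Example 1: Let $e=(1,1,1,2)$. The string $(1,1,2)$ has three alignments of cost one with $e$, whereas $(1,1,1)$ has one. A random deletion produces the first string three times as often. Each has exactly one canonical alignment.*

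*Theorem 1: For every $e\in\Sigma^n$, $1\le d\le n$ and $0<\varepsilon<1$, there exists a $UE_d$-generative ReLU with error $\varepsilon$, depth $\mathcal O(\log 2d)$ and size polynomial in $n/\varepsilon$. It outputs each string of $B(e,d)$ with probability at least $(1-\varepsilon)/|B(e,d)|$.*

The proof is given in the Appendix.

## III. GENERATION OF WEIGHTED SCRIPTS

A *self-alignment* of $x$ is an alignment of $x$ with itself in which no column pairs a position with itself. Its least cost is the *self-edit distance* $\mathrm{sed}(x)$ [10]. For $0<\delta\le1$ and an integer $\ell$, we call $e$ *$(\delta,\ell)$-aperiodic* if
$$\mathrm{sed}(x)\ge\delta|x|\quad\text{for every substring $x$ of $e$ with }|x|\ge\ell .$$

*Example 2: If $x$ consists of $t$ copies of $u$, then shifting by one copy shows that $\mathrm{sed}(x)\le2|u|$. So an aperiodic string contains no such repeat with $t>2/\delta$ and $|x|\ge\ell$.*

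*Proposition 4: For each $0<\rho<1$ there are constants $\delta>0$ and $K\ge1$ with the following property. Let $e$ be a random string in which each symbol, given the preceding ones, takes every value with probability at most $1-\rho$. Then $e$ is $(\delta,\lceil K\ln n\rceil)$-aperiodic with probability at least $1-1/n$.*

Call an alignment a *defect* if it is not canonical but all its proper factors are. Every non-canonical alignment has a defect as a factor.

*Proposition 5 (cf. [10]): The function $\mathrm{sed}$ does not increase on passing to a substring, satisfies $\mathrm{sed}(xx')\le\mathrm{sed}(x)+\mathrm{sed}(x')$, and equals 2 on single symbols. A defect with top row $x$ has cost at least $\mathrm{sed}(x)/2$.*

Both propositions are proved in the Appendix.

For the rest of this section and for Lemmas 4 and 5, let $e$ be $(\delta,\ell)$-aperiodic with $\ln n\le\ell\le n/6$. Put
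$$\theta=\delta/48,\qquad s=\lceil4/\theta\rceil,\qquad\beta=\delta/(16s).$$
Let $0<\eta\le\beta\theta/16$ and $A\ge4$ be constants, and put $\kappa=\eta\ell$. We assume that $n$ is sufficiently large in terms of the constants. We repeatedly use the fact that a finite family of intervals has a subfamily with the same union that covers each point at most twice.

Write $e_J$ for the substring on an interval $J\subseteq[1,n]$. A *script on $J$* is an alignment with top row $e_J$ that, unless $n\in J$, does not end with an insertion. Position $i$ *owns* the column of $e_i$ and the insertions immediately before it. Position $n$ also owns the final insertions. Scripts can then be restricted to subintervals and concatenated.

Let $v_\sigma(i)$ be the cost of the columns of $\sigma$ owned by $i$, with $v_\sigma(i)=0$ outside $J$. For a vector $v$, write $v(I)=\sum_{i\in I}v(i)$. The vector is *$k$-sparse* if $v(I)\le k$ for all intervals of length at most $\ell$. A script $\sigma$ is *sparse* if $v_\sigma$ is $\kappa$-sparse.

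A position $i$ is *rigid* if $\mathrm{sed}(e_I)\ge\delta|I|/12$ for every interval $I\ni i$.

*Lemma 1: (a) Every interval of length $\ell$ contains at least $\delta\ell/4$ rigid positions. (b) Suppose that a defect in a script $\sigma$ contains the column of $e_i$, where $i$ is rigid. Then the interval $I\ni i$ of owners of its columns satisfies $v_\sigma(I)\ge\theta|I|$.*

*Proof:* (a) Let $X$ have length $\ell$ and $r$ rigid positions. Cover its other positions by intervals $I$ with $\mathrm{sed}(e_I)<\delta|I|/12$, covering each point at most twice. These intervals meet $X$ and are shorter than $\ell$, so their total length is at most $6\ell$. Partition $X$ into rigid singletons and at most one subinterval of each covering interval. Proposition 5 gives
$$\delta\ell\le\mathrm{sed}(e_X)\le\delta\ell/2+2r.$$

(b) Let the top row of the defect be $e_{I_0}$, where $i\in I_0$. Its cost is at least $\delta|I_0|/24$ by Proposition 5, and $|I|\le|I_0|+1\le2|I_0|$. □

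For $0<q\le1/(8m)$, give each script the weight $q^{\mathrm{cost}}$. Let $Z(J)$ be the total weight of the canonical scripts on $J$, with $Z(\emptyset)=1$. Let $\mu_J$ be the resulting distribution on these scripts, and put $\mu=\mu_{[1,n]}$.

*Lemma 2: There is a constant $q_0=q_0(m,\eta,A)\in(0,1/(8m)]$ such that, for $q\le q_0$ and every $J$, a sample from $\mu_J$ is sparse with probability at least $1-n^{-A}$. Its expected cost is at most $16mq|J|$.*

*Proof:* Removing the final insertions of a canonical alignment leaves it canonical. Hence
$$\sum_yq^{\mathrm{ED}(e_J,y)}\le\frac{Z(J)}{1-mq}\le2Z(J).\tag{2}$$

Split $J$ into consecutive intervals $J_1,X,J_2$ with $|X|\le\ell$. By Eq. (1) with $z=1/(4m)$, the scripts on $J_1$ of cost above $n$ have total weight at most $(8mq)^{n+1}\le1$. The all-match script has weight 1, so the canonical scripts of cost at most $n$ carry at least half of $Z(J_1)$.

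Take one of these, with bottom row $y_1$, and a canonical script on $J_2$, with bottom row $y_2$. Map the pair to $y=y_1e_Xy_2$. Then $\mathrm{ED}(e_J,y)$ is at most the sum of the two costs. The pair is determined by $y$ and $|y_1|\le2n$. By Eq. (2),
$$Z(J_1)Z(J_2)\le4(2n+1)Z(J).$$

By Eq. (1), the scripts on $X$ of cost above $\kappa$ have total weight at most $(4mq)^\kappa2^{\ell+1}$. Restrictions of canonical scripts are canonical. A union bound over $X$ therefore gives
$$\mu_J(\text{not sparse})\le8n^2(2n+1)\bigl(2(4mq)^\eta\bigr)^\ell .$$
As $\ell\ge\ln n$, this is at most $n^{-A}$ if $q_0$ is small enough.

Finally, Jensen's inequality, Eq. (1) and $Z(J)\ge1$ give $2^{\mathbb E\,\mathrm{cost}}\le(1-4mq)^{-(|J|+1)}$. This yields the bound on the mean. □

We now define splicing. Let $X=J\cap J'$ be a suffix of $J$ and a prefix of $J'$, with $|X|\ge3\ell$. Let $\sigma,\tau$ be scripts on $J,J'$, and put $v=v_\sigma+v_\tau$. Among the $(\ell+1)$-th to $2\ell$-th positions of $X$, the *cut* is the first rigid position $i$ such that
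$$v(I)<\theta|I|\quad\text{for all intervals }I\ni i\text{ with }|I|\le\ell.\tag{3}$$
The cut depends only on the values of $v$ on $X$. The *splice* $\sigma\bowtie\tau$ follows $\sigma$ up to position $i$, and $\tau$ afterwards. If there is no cut, we define it arbitrarily.

*Lemma 3: If $v$ is $2\kappa$-sparse on $X$, then the cut exists. If $q\le q_0$ and $\sigma\sim\mu_J$, $\tau\sim\mu_{J'}$ are independent, then $\sigma\bowtie\tau$ has distribution $\mu_{J\cup J'}$ up to error $4n^{-A}$.*

*Proof:* The intervals that violate Eq. (3) lie in the first $3\ell$ positions of $X$, where $v$ has total at most $6\kappa$. They cover at most $12\kappa/\theta<\delta\ell/4$ positions. So the cut exists by Lemma 1(a).

Call a pair of canonical scripts *good* if the sum $v$ of their cost vectors is $2\kappa$-sparse. For a good pair, the inequality in Eq. (3) also holds when $|I|>\ell$, because then $v(I)\le4\eta|I|$.

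Given a good pair on $(J,J')$, exchange the parts after the cut $i$. This produces $\sigma\bowtie\tau$ on $J\cup J'$ and a second script on $X$. Each is canonical on either side of the cut, so any defect in it contains the column of $e_i$. Its cost vector is at most $v$, so Lemma 1(b) excludes such a defect. Both new scripts are therefore canonical.

The exchange preserves $v$, and hence preserves goodness, the cut and the product of the weights. The same argument applies to good pairs on $(J\cup J',X)$ and gives the inverse map. Consequently, the exchange carries $\mu_J\times\mu_{J'}$ conditioned on goodness to $\mu_{J\cup J'}\times\mu_X$ conditioned on goodness. By Lemma 2, each conditioning causes error at most $2n^{-A}$. □

Partition $[1,n]$ into blocks $X_1,\ldots,X_r$, with $r\ge2$ and lengths between $3\ell$ and $6\ell$. For $1\le t<r$, independently draw $W_t$ from $\mu_{X_t\cup X_{t+1}}$ conditioned on being sparse. Put
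$$\tilde\sigma=(\cdots(W_1\bowtie W_2)\cdots)\bowtie W_{r-1}.\tag{4}$$
Just before $W_t$ is attached, the script on $X_t$ is still that of $W_{t-1}$. For $q\le q_0$, Lemmas 2 and 3 thus give the following properties.

- **(P1)** All cuts exist, and the restriction of $\tilde\sigma$ to $X_t$ depends only on $W_{t-1}$ and $W_t$, where these are defined.
- **(P2)** The vector $v_{\tilde\sigma}$ is $3\kappa$-sparse, and the cost $Y_t$ of $\tilde\sigma$ on $X_t$ is at most $12\kappa$.
- **(P3)** The script $\tilde\sigma$ has distribution $\mu$ up to error $5rn^{-A}\le n^{2-A}$.

By (P1), all splices can be performed in parallel.

## IV. $UE_d$-GENERATIVE RELU FOR APERIODIC STRINGS

We must still pass from $\mu$ to the uniform distribution on $B(e,d)$. For this purpose we find many positions at which a substitution can be added or removed without affecting canonicity.

There are at least $\delta n/8$ rigid positions. Let $P$ consist of the first of them and every $s$-th one thereafter, so that $|P|\ge2\beta n$. For a script $\sigma$ on $[1,n]$, call $i\in P$ *switched* if it owns just one column, which replaces $e_i$ by its cyclic successor in $\Sigma$. Let $v^\circ_\sigma$ be $v_\sigma$ with zeros at the switched positions. Call $i\in P$ *free* if
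$$v^\circ_\sigma(I)<\theta|I|/4\quad\text{for every interval }I\ni i.\tag{5}$$

A free position either is switched or owns a single match. Changing between these two possibilities preserves $v^\circ_\sigma$, and so preserves the set of free positions. The *skeleton* $\omega$ of $\sigma$ is obtained by making all free positions matches. Let $h=h(\omega)$ be its cost and $N=N(\omega)$ its number of free positions.

*Lemma 4: If one of the $2^N$ scripts with skeleton $\omega$ is canonical, then all are. If $h\le\beta\theta n/8$, then $N\ge\beta n$. In particular, this holds for the skeleton of a sparse script.*

*Proof:* Suppose that $\sigma$ is canonical and that $\sigma'$, with the same skeleton, contains a defect. The defect must contain the column of a free position $i$, since otherwise it is a factor of $\sigma$. Lemma 1(b) gives
$$\theta|I|\le v_{\sigma'}(I)<\theta|I|/4+|I|/s+1\le\theta|I|/2+1.$$
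Thus $|I|<2/\theta$. It follows that $I\cap P=\{i\}$ and, by Eq. (5), that $v^\circ_{\sigma'}(I)=0$. So the defect consists of matches and at most one substitution. Any other alignment of its two equally long rows has at least two gaps. The defect is therefore canonical, a contradiction.

The intervals that violate Eq. (5) cover at most $8h/\theta$ positions, which gives the bound on $N$. A sparse script has cost at most $2\eta n\le\beta\theta n/8$. □

Let $S$ and $\tilde S$ be the costs of $\sigma\sim\mu$ and of $\tilde\sigma$. By Lemma 4, given the skeleton, $S-h$ is binomial with parameters $N$ and $p=q/(1+q)$. Write $\lambda=Np$. We use the standard estimates for the binomial probabilities $b_{N,p}(j)$, $0\le j\le N$:
$$\frac{1}{\sqrt{8j+1}}\exp\Bigl(-\frac{(j-\lambda)^2}{\lambda(1-p)}\Bigr)\le b_{N,p}(j)\le\frac{\mathcal O(1)}{\sqrt{\lambda(1-p)}}.\tag{6}$$
They follow from Stirling's formula and the bound of relative entropy by $\chi^2$-divergence.

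Put $c=\min\{\beta q_0/32,\ \beta\theta/8\}$.

*Lemma 5: For $1\le d\le cn$ there is a $q\le q_0$ with $q=\Theta(d/n)$ such that (a) $\Pr[S=d]\ge\exp(-\mathcal O(\kappa))/\sqrt d$, and (b) if $d\ge\ell^5$, then $\Pr[S=d]\ge n^{-\mathcal O(1)}$. The implied constants depend only on $m$ and $\delta$.*

*Proof:* By Lemma 2, $\mathbb E\tilde S\le\sum_t\mathbb E\,\mathrm{cost}(W_t)\le64mqn$. This is at most $d$ at $q=d/(64mn)$.

At $q=32d/(\beta n)$, every skeleton with $N\ge\beta n$ has $\lambda\ge16d$. Chebyshev's inequality, Lemmas 2 and 4, and (P3) then give $\Pr[\tilde S\ge8d]\ge1/2$. By continuity, some $q$ between these two values satisfies $\mathbb E\tilde S=d$. Fix this $q$.

We always have $\lambda=\mathcal O(d)$, and $\lambda=\Theta(d)$ when $N\ge\beta n$. Suppose that a skeleton satisfies
$$N\ge\beta n,\qquad|h+\lambda-d|\le\Delta\le\lambda.\tag{7}$$
Then $0\le d-h\le d\le N$, and Eq. (6) gives
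$$\Pr[S=d\mid\omega]\ge\exp(-\mathcal O(\Delta^2/d))/(3\sqrt d).\tag{8}$$

By (P1), the sequence $(Y_t)$ is 1-dependent. By (P2),
$$V:=\mathrm{Var}\,\tilde S\le3\sum_t\mathbb EY_t^2\le36\kappa d.$$

(a) Apply Chebyshev's inequality to $\tilde S$ and to the conditional binomial variable, and use (P3). With probability at least $1/2$ under $\mu$, we have $N\ge\beta n$ and $|h+\lambda-d|\le\Delta$, where $\Delta=\mathcal O(\sqrt{\kappa d})$. If $d\ge C\kappa$ for a suitable $C=C(m,\delta)$, then $\Delta\le\lambda$, and Eq. (8) proves the claim.

If $d<C\kappa$, use the all-match skeleton, for which $N=|P|$. By Lemma 4 and Eq. (1),
$$\Pr[S=d]\ge\binom{|P|}{d}q^d(1-2mq)^{n+1}\ge\exp(-\mathcal O(d))\ge\exp(-\mathcal O(\kappa)).$$

(b) By Eq. (6) and (P3), each value of $\tilde S$ has probability $\mathcal O(d^{-1/2})$. Hence $V=\Omega(d)$.

We use the Berry–Esseen theorem for 1-dependent sequences [14]. It states that the distribution function of the standardized sum differs from the normal one by at most an absolute constant times
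$$V^{-3/2}\sum_t\mathbb E|Y_t-\mathbb EY_t|^3 .$$
Here this quantity is $\mathcal O(\kappa^2dV^{-3/2})$. Since $d\ge\ell^5$, we obtain
$$\Pr\bigl[|\tilde S-d|\le\sqrt d\bigr]\ge\sqrt{d/V}\,\bigl(\Omega(1)-\mathcal O(\kappa^2/\sqrt d)\bigr)=\Omega(n^{-1/2}).$$

By Chernoff's bound, $|S-h-\lambda|=\mathcal O(\sqrt{d\ln n})$ except with probability $1/n$. As $d\ge(\ln n)^5$, Eq. (7) holds with $\Delta=\mathcal O(\sqrt{d\ln n})$ and probability $\Omega(n^{-1/2})$. Now apply Eq. (8). □

*Theorem 2: Fix $m\ge2$, $0<\delta\le1$, $K\ge1$ and $a,\gamma>0$. There is a constant $c>0$ such that, for every $(\delta,\lceil K\ln n\rceil)$-aperiodic string $e\in\Sigma^n$ and every $1\le d\le cn$, there exists a $UE_d$-generative ReLU with error $n^{-a}$, constant depth and size $\mathcal O(n^{1+\gamma})$.*

*Proof:* We may assume that $\gamma\le1$. We may also assume that $n$ is large, since Theorem 1 covers bounded $n$. Put $\ell=\lceil K\ln n\rceil$ and $A=a+4$. The constant $\eta$ is chosen below, and it determines $c$. Take $q$ from Lemma 5.

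*An exact procedure.* For a skeleton $\omega$, define
$$w(\omega)=\sum_{j=0}^{d-h}b_{N,p}(j)\,q^{d-h-j}.$$
This is zero if $h>d$. If $h\le d$, then $N\ge\beta n$, so Eq. (6) gives $w(\omega)\le w^*$ for some $w^*=\mathcal O(d^{-1/2})$. Consider the following steps.

1. Draw the skeleton $\omega$ of a sample from $\mu$, and accept it with probability $w(\omega)/w^*$.
2. After acceptance, choose $j\in\{0,\ldots,d-h\}$ with probability proportional to $\binom Nj$.
3. Switch a uniform $j$-subset of the free positions.

By Lemma 4, a canonical skeleton has probability $q^h(1+q)^N/Z([1,n])$. Multiplying by $w(\omega)$ gives
$$\frac{q^d}{Z([1,n])}\sum_{j=0}^{d-h}\binom Nj .$$
This is proportional to the number of canonical scripts with skeleton $\omega$ and cost at most $d$. Steps 2 and 3 choose one of these uniformly. Given acceptance, the bottom row is therefore exactly uniform on $B(e,d)$.

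Since $\mathbb Ew\ge\Pr[S=d]$, the acceptance probability is at least $\exp(-\mathcal O(\eta\ell))$. The implied constant does not depend on $\eta$.

*Choice of $\eta$.* A sparse script on two consecutive blocks has cost at most $12\kappa$. By Eq. (1) with $z=\eta/(2m)$, the number of such scripts is at most
$$(2m/\eta)^{12\eta\ell}(1-\eta)^{-(12\ell+1)}.$$
Choose the constant $\eta$ so small that this number is at most $n^{\gamma/6}$ and the acceptance probability is at least $n^{-\gamma/6}$.

Run $R=\lceil n^{\gamma/6}\ln^2n\rceil$ copies of Step 1 in parallel and use the first accepted one. All of them fail with probability at most $\exp(-\ln^2n)$.

*The circuit.* In each copy, replace the sample from $\mu$ by $\tilde\sigma$ from Eq. (4). Each $W_t$ is drawn from a table with at most $n^{\gamma/6}$ outcomes.

By (P2), an interval $I$ longer than $\ell$ has cost at most $6\eta|I|$, so it cannot violate Eq. (5). Thus the skeleton and the free positions on $X_t$ depend only on $W_{t-2},\ldots,W_{t+1}$. A table with at most $n^{4\gamma/6}$ entries outputs this part of the skeleton, padded to $18\ell$ columns, with the free columns marked. The whole array has between $3n$ and $6n$ columns. Two sums give $h$ and $N$.

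Changing one $W_t$ changes $h$ and $N$ by $\mathcal O(\ell)$. By the bounded differences inequality [15], both lie within $\sqrt n\,\ell^2$ of their means, except with probability $\exp(-\Omega(\ell^3))$. We reject outside this range. It then suffices to tabulate the probabilities in Steps 1 and 2 for $\mathcal O(n\ell^4)$ pairs $(h,N)$.

In Step 2 we have $N\ge\beta n\ge3d$, so $\binom N{j-1}\le\frac12\binom Nj$. Keeping only the largest $\mathcal O(\log n)$ values of $j$ causes error at most $n^{-A}$. Step 3 uses Proposition 1(b). All tabulated probabilities are rounded to $\mathcal O(\log n)$ bits, with total error at most $n^{-A}$. Finally, apply Proposition 2 with $\varepsilon=n^{-A}$.

The depth is constant. The size is
$$R\,n^{1+4\gamma/6}(\log n)^{\mathcal O(1)}+\mathcal O(n^{1+\gamma})=\mathcal O(n^{1+\gamma}).$$
By (P3), the total error is $\mathcal O(Rn^{2-A})\le n^{-a}$. □

By Proposition 4, for suitable $\delta$ and $K$, Theorem 2 applies to all but a $1/n$ fraction of the strings in $\Sigma^n$. Longer repeats can be handled with more depth.

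*Theorem 3: Fix $m\ge2$, $0<\delta\le1$ and $a>0$. There is a constant $c>0$ such that, for every $(\delta,\ell)$-aperiodic string $e\in\Sigma^n$ with $\ell\ge\ln n$ and every $1\le d\le cn$, there exists a $UE_d$-generative ReLU with error $n^{-a}$, depth $\mathcal O(\log 2\ell)$ and size polynomial in $n$.*

The proof is given in the Appendix.

## V. CONCLUSION

Over a fixed alphabet, we showed that a ReLU network of constant depth and almost linear size can generate almost uniformly the strings near a typical string, up to a radius proportional to its length. For arbitrary strings and $d\le n$, polynomial size and depth $\mathcal O(\log 2d)$ suffice.

We have not proved a constant-depth bound for strings with long tandem repeats, or for $d>cn$. The constant $c$ given by the proof is very small. Removing either restriction, and extending the splicing method to tree edit distance, remain open.

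## APPENDIX
## PROOFS

*Proof of Proposition 1:* (a) Put $Q=\lceil N^{\gamma/3}\rceil$, and pad the row so that its length is a power of $Q$ and at most $NQ$. Combine gap-free strings along a $Q$-ary tree of constant height. At a node covering $L$ places, shift the string of each child by the total length of the preceding ones, and superpose the results.

Each offset has constantly many base-$Q$ digits. They are extracted successively, with $\mathcal O(Q)$ thresholds each. Each digit controls one $Q$-way selection at every place. A node thus needs constant depth and size $\mathcal O(LQ^2)$. The total size is $\mathcal O(NQ^3)$.

(b) Let $Q=\Theta(N^{\gamma/2})$ be a power of two. Give each place a random key with constantly many base-$Q$ digits, enough for a collision to have probability at most $N^{-A}$. If $j=0$, choose nothing. Otherwise, determine the $j$-th smallest key in $F$ one digit at a time. For each of the $Q$ candidates, count the keys in $F$ whose prefix is at most the candidate prefix. Each digit needs size $\mathcal O(NQ)$. Choose the places in $F$ whose keys are at most the key found. □

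*Proof of Proposition 2:* If $\lceil\log_2(1/\varepsilon)\rceil$ new input bits are all one, replace the array by an arbitrary array encoded by further input bits. Remove the gaps from both rows by Proposition 1(a). Output the bottom row if the top row is $e$ and at most $d$ columns had different entries. Otherwise output $e$.

Every output lies in $B(e,d)$. Every member of $B(e,d)$ occurs, because an optimal alignment has at most $n+d\le N$ columns. □

*Proof of Proposition 4:* Fix a substring of length $L$, and let $\delta\le1/2$. The *shape* of a self-alignment records which columns are matches, substitutions, insertions and deletions. Counting as in Proposition 3, the number of shapes of cost below $\delta L$ is at most
$$\sum_{k\le\delta L}\binom{L+k}{k}3^k\le(3/\delta)^{\delta L}(1-\delta)^{-2L}.$$

Such a shape has at least $L/2$ matches. Each match forces the later of two distinct positions to repeat the earlier one. A position occurs in at most two matches, so at least $L/4$ symbols are determined by preceding symbols. The shape is therefore realized with probability at most $\exp(-\rho L/4)$.

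For small $\delta$, a union bound over shapes gives probability at most $\exp(-\rho L/8)$. Take $K=24/\rho$ and sum over the at most $n^2$ substrings of length at least $K\ln n$. □

*Proof of Proposition 5:* Subadditivity follows by concatenation, and the value on single symbols is immediate.

The first column of a self-alignment contains one copy of the first symbol and a gap. Deleting it saves one unit of cost. Replacing the other copy by a gap, and dropping its column if it becomes empty, adds at most one unit. So removing the first symbol does not increase $\mathrm{sed}$. The same holds for the last symbol.

Let $\alpha$ be a defect with rows $x,y$, and let $\alpha'$ be the canonical alignment of these rows. Suppose that both pair the same position of $x$ with the same position of $y$. The parts of $\alpha$ before and after that column are canonical, so they equal the corresponding parts of $\alpha'$. This gives $\alpha=\alpha'$, which is false.

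Now pair $x_i$ with $x_{i'}$ whenever $\alpha$ and $\alpha'$, respectively, pair them with the same position of $y$. By the preceding paragraph, this is a self-alignment. As in the triangle inequality for edit distance, its cost is at most $\mathrm{cost}(\alpha)+\mathrm{cost}(\alpha')\le2\,\mathrm{cost}(\alpha)$. □

*Proof of Theorem 1:* Write $B=B(e,d)$ and $M=\lceil16mn(2n+1)^2/\varepsilon\rceil$. Take a complete binary tree whose number of leaves is the power of two in $(d,2d]$. It has fewer than $4n$ nodes.

*Pieces.* A *piece* at a node of height $g$ consists of a possibly empty interval $I$ of $e$, specified by its two boundaries, and a canonical alignment with top row $e_I$ and cost $k\le\min(d,2^g)$. If $k=2^g$, its last column must be costly. Its *type* is $(I,k)$. At the root we allow only $I=[1,n]$, and we give all pieces the type $([1,n],d)$. The root pieces correspond to the strings of $B$.

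A piece of height $g+1$ has two *halves* of height $g$. The left half ends at the $2^g$-th costly column, or is the whole piece if there is no such column. The right half is the rest. Thus a piece determines one piece at each descendant node.

For a piece $\pi$ of type $(I,k)$, put
$$b(\pi)=|B(e_I,k)|,\qquad f(\pi)=\min\{1,M/b(\pi)\}.$$
If $\pi_1,\pi_2$ are its halves, concatenation of strings shows that
$$b(\pi)\ge\max\{b(\pi_1),b(\pi_2)\},\qquad b(\pi_1)b(\pi_2)\le(2n+1)b(\pi).$$
Since $M\ge2n+1$, these imply $f(\pi)\le f(\pi_1)f(\pi_2)$.

*Pools.* Each node receives a random set of pieces, its *pool*. At a leaf, all pieces have $f=1$ and all are included. At an internal node, each piece whose halves lie in the respective pools of the children is included, using an independent coin, with probability $f(\pi)/(f(\pi_1)f(\pi_2))$. By induction, $\pi$ lies in its pool with probability $f(\pi)$. We output a uniform element of the root pool.

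Fix a root piece $\sigma$, with piece $\sigma_u$ at each node $u$. Condition on the event that $\sigma$ lies in the root pool, that is, on the success of all its coins. A piece $\pi$ at a given node then lies in its pool with probability
$$f(\pi)\prod_{u\in U}\frac{b(\sigma_u)}{M}.\tag{9}$$
Here $U$ is obtained by taking the maximal nodes at which $\pi$ and $\sigma$ have the same piece, and discarding those with $f(\sigma_u)=1$.

Fix a type $(I,k)$ and a set $U$ of $t$ incomparable nodes. Let $N_U$ count the pieces of this type at the given node that agree with $\sigma$ on $U$. In the bottom row of such a piece, replace the part belonging to each $\sigma_u$ by any of the $b(\sigma_u)$ strings in its ball. The result lies in $B(e_I,k)$ and has length at most $2n$.

The result and the $2t$ boundaries determine the replacements and the remaining bottom rows. These rows determine the piece, because its remaining factors are canonical and have known top rows. Therefore
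$$N_U\prod_{u\in U}b(\sigma_u)\le(2n+1)^{2t}|B(e_I,k)|.$$
Summing Eq. (9), the conditional expected number of pool elements of a given type is at most
$$fb\,\bigl(1+(2n+1)^2/M\bigr)^{4n}\le fb\exp(\varepsilon/4)\le2M,\tag{10}$$
where $f$ and $b$ are the values for that type.

There are at most $(n+1)^3$ types at each node. Abort if any pool has more than $R=\lceil32n(n+1)^3M^2/\varepsilon\rceil$ elements. By Markov's inequality, this has conditional probability at most $\varepsilon/(4M)$. Apply Jensen's inequality to the reciprocal of the size of the root pool. By Eq. (10),
$$\Pr[\text{output }\sigma]\ge f(\sigma)\Bigl(\frac{\exp(-\varepsilon/4)}{f(\sigma)|B|}-\frac{\varepsilon}{4M}\Bigr)\ge\frac{1-\varepsilon/2}{|B|}.$$

*The circuit.* Store each pool in $R$ slots. With a piece whose bottom row is $y$, also store the canonical alignment of every substring of $e$ with $y$. At the leaves there are polynomially many pieces, and these data are constants.

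By Proposition 3, the canonical alignment of a substring with $y_1y_2$ is the best of at most $n+1$ concatenations of alignments stored for $y_1$ and $y_2$. So for each of the $R^2$ pairs at a node, we can update the data, test whether the pair consists of the halves of a piece, toss its coin, and pack the survivors into slots. These steps use only a constant number of rounds of counting, comparison and selection. They have constant depth and polynomial size. The coin probabilities depend only on the types and are tabulated.

The total depth is $\mathcal O(\log 2d)$. As $\log|B|=\mathcal O(n)$, polynomially many bits per random choice make the total rounding error at most $\varepsilon/(4|B|)$. Apply Proposition 2 with $\varepsilon/4$. Each string of $B$ then has probability at least $(1-\varepsilon)/|B|$, which also bounds the error by $\varepsilon$. □

*Proof of Theorem 3:* If $d<\ell^5$ or $n$ is bounded, use Theorem 1. Otherwise $\ell\le n^{1/5}\le n/6$. Take $\eta=\beta\theta/16$. Let $C=C(m,\delta)\ge0$ be such that Lemma 5(b) gives $\Pr[S=d]\ge n^{-C}$, and take $A=a+C+5$.

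We first sample each $W_t$ on $J=X_t\cup X_{t+1}$. Sparse scripts on $J$ have cost at most $k_0=\lfloor12\kappa\rfloor\le|J|$. The distribution on $B(e_J,k_0)$ proportional to $q^{\mathrm{ED}(e_J,y)}$ is a mixture of the uniform distributions on $B(e_J,k)$, $0\le k\le k_0$. The circuit in the proof of Theorem 1 therefore samples the corresponding canonical alignment with error $n^{-A}$, polynomial size and depth $\mathcal O(\log 2\ell)$.

By Eq. (2) and Lemma 2, an exact sample is a sparse script with probability at least $1/4$. Take the first such sample among $n$ parallel trials. This yields $W_t$ with error $\mathcal O(n^{1-A})$.

The cuts in Eq. (3), and hence $\tilde\sigma$, are computed by sums and comparisons in constant depth and polynomial size. The result has distribution $\mu$ up to error $\mathcal O(n^{2-A})$.

Accept a script of cost $k\le d$ with probability $q^{d-k}$, and reject all others. Under $\mu$, an accepted script is uniform among the canonical scripts of cost at most $d$, and acceptance has probability at least $n^{-C}$. Run $\lceil n^{C+1}\rceil$ copies, select the first accepted one, and apply Proposition 2 with $\varepsilon=n^{-A}$. Including rounding, the error is $\mathcal O(n^{C+3-A})\le n^{-a}$. □

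## REFERENCES

[1] M. Ghafoor and T. Akutsu, "On the generative power of ReLU network for generating similar strings," *IEEE Access*, vol. 12, 2024, doi: 10.1109/ACCESS.2024.3387306.

[2] M. Ghafoor and T. Akutsu, "Designing ReLU generative networks to enumerate trees with a given tree edit distance," 2025, *arXiv:2510.10706*.

[3] M. Ghafoor and T. Akutsu, "ReLU networks for exact generation of similar graphs," 2026, *arXiv:2604.05929*.

[4] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros, "#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes," *J. ACM*, vol. 68, no. 6, 2021.

[5] K. S. Meel and A. de Colnet, "#CFG and #DNNF admit FPRAS," 2024, *arXiv:2406.18224*.

[6] "A simple unbiased estimator for #CFG and #DNNF," 2026, *arXiv:2612.23540*.

[7] E. Viola, "The complexity of distributions," *SIAM J. Comput.*, vol. 41, no. 1, pp. 191–218, 2012.

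[8] "Revision provably reduces sequential computation in diffusion language models," 2026, *arXiv:2612.19053*.

[9] M. Dang and S. Ermon, "Constrained decoding for diffusion language models via efficient inference over finite automata," 2026, *arXiv:2607.07026*.

[10] A. Cassis, T. Kociumaka, and P. Wellnitz, "Optimal algorithms for bounded weighted edit distance," in *Proc. IEEE FOCS*, 2023.

[11] B. Haeupler and A. Shahrasbi, "Synchronization strings: Codes for insertions and deletions approaching the Singleton bound," in *Proc. ACM STOC*, 2017.

[12] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet," *Commun. Math. Phys.*, vol. 152, pp. 161–166, 1993.

[13] R. Arratia and S. DeSalvo, "Probabilistic divide-and-conquer: A new exact simulation method, with integer partitions as an example," *Combin. Probab. Comput.*, vol. 25, no. 3, pp. 324–351, 2016.

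[14] L. H. Y. Chen and Q.-M. Shao, "Normal approximation under local dependence," *Ann. Probab.*, vol. 32, no. 3, pp. 1985–2028, 2004.

[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989, pp. 148–188.
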